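\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algorithmic,cite}
\renewcommand\thesection{\arabic{section}}
\renewcommand\thesubsection{\thesection.\arabic{subsection}}
\renewcommand\thesectiondis{\arabic{section}}
\renewcommand\thesubsectiondis{\thesectiondis.\arabic{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Reservation-Based Federated Scheduling with Unequal Budgets:
Smaller Speedup Factors and a Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies reservation-based federated scheduling, in which each
sporadic DAG task is executed by ordinary sequential reservation servers.
For arbitrary-deadline tasks whose critical-path lengths do not exceed
their periods, Ueter et al.\ proved a speedup factor of
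$3+2\sqrt2\approx5.83$ under partitioned deadline-monotonic (DM) and
partitioned earliest-deadline-first (EDF) scheduling. We give an algorithm
that chooses the budgets and the processors of the servers together. In the
same model, it has a speedup factor of at most $4.79$ under partitioned DM
and at most $4.5$ under partitioned EDF. We also prove that no scheme based
on the reservation condition of Ueter et al.\ has a speedup factor below
$s^*\approx3.146$, the larger root of $s-\ln s=2$, even if servers may
migrate. Our algorithm attains $s^*$ when no period is shorter than the
largest relative deadline. For general periods, the optimal factor remains
open.
\end{abstract}

\section{Introduction}
A parallel real-time application is commonly described as a sporadic task
whose jobs are directed acyclic graphs (DAGs) of subtasks. When several such
tasks share a multiprocessor, a job is delayed both by its own precedence
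constraints and by the other tasks. Reservation-based federated scheduling,
due to Ueter, von der Br\"uggen, Chen, Li, and Agrawal~\cite{ueter},
separates these two effects. Each DAG task runs inside its own sequential
reservation servers, and the operating system schedules only the servers.
The price of this isolation is that the budgets must exceed the work of the
task. This paper asks how much processor speed is needed to pay that price.

\subsection*{Task Model}
There are $M$ identical processors and $N$ tasks. Task $\tau_i$ has work
$C_i$, critical-path length $L_i\le C_i$, relative deadline $D_i$, and
minimum inter-arrival time (period) $T_i$. We index the tasks so that
$D_1\le\dots\le D_N$. Scheduling is preemptive. Work and budgets are
measured at unit speed, so a budget $E$ takes $E/s$ time units at speed $s$.

As in~\cite{ueter}, task $\tau_i$ is given $m_i\ge1$ \emph{servers}, which
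are sequential sporadic tasks $(E_{i,j},D_i,T_i)$. They are released with
each job of $\tau_i$, execute that job by list scheduling, and spin when no
subtask is available. Theorem~1 of the preprint~\cite{ueter} states that the
job meets its deadline if its servers meet theirs and the
\emph{reservation condition}
\begin{equation}\label{eq:res}
\sum_{j=1}^{m_i}E_{i,j}\ge C_i+(m_i-1)L_i
\end{equation}
holds. By scaling, this is true at every speed.

We assume throughout that $L_i\le T_i$. This is necessary for feasibility if
$D_i\le T_i$, or if the jobs of a task must run one after another. The
speedup proof in~\cite{ueter} relies on it as well, and it cannot be dropped
for servers of period $T_i$. Indeed, a task with $C_i=L_i=D_i=MT_i$ can be
scheduled if its jobs may overlap, but Eq.~\eqref{eq:res} forces a server of
utilization at least $M$.

A task set is \emph{feasible} if, for every legal release pattern, some
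schedule meets all deadlines on $M$ unit-speed processors. An algorithm has
a \emph{speedup factor} of at most $s$ if it schedules every feasible task
set on $M$ processors of speed $s$. Our upper bounds use only the following
standard properties of a feasible task set (cf.~\cite{bmr}):
\begin{gather}
L_i\le\min\{D_i,T_i\}\quad\text{for all }i,\label{eq:path}\\
\sum_{i:\,D_i\le t}\Big(1+\Big\lfloor\frac{t-D_i}{T_i}\Big\rfloor\Big)C_i
\le Mt\quad\text{for all }t\ge0.\label{eq:dbf}
\end{gather}
Letting $t\to\infty$ shows that the normalized utilization
$\bar u=\frac1M\sum_iC_i/T_i$ is at most $1$.

\subsection*{Related work}
Earlier results fall into four groups.
\begin{itemize}
\item \emph{Global scheduling}: Applied directly to the subtasks, global EDF
and global DM have speedup factors of $2-1/M$ and $3-1/M$~\cite{bonifaci}.
These policies provide neither reservations nor a partition, and our results
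do not improve on them.

\item \emph{Federated scheduling}: Li et al.~\cite{li} dedicate processors
to heavy tasks, and Baruah~\cite{baruah} extended this approach to arbitrary
deadlines. Chen~\cite{chen} showed, using tasks with infinite periods, that
it has no constant speedup factor. Semi-federated~\cite{semi} and
virtually-federated scheduling~\cite{virtual} recover part of the unused
capacity.

\item \emph{Reservation-based scheduling}: Ueter et al.~\cite{ueter} proved
the factor $3+2\sqrt2$ for partitioned DM and EDF.\footnote{The introduction
of the preprint mentions $2+\sqrt3$. Its theorems and proofs give
$3+2\sqrt2$; see also Section~\ref{sec:issues}.} To our knowledge, this is
the best bound previously proved for the model. They also suggested unequal
budgets, and their conference version adds servers heuristically when
partitioning fails. Later work relaxes Eq.~\eqref{eq:res} by inspecting
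several paths of the DAG~\cite{paths}.

\item \emph{Partitioning and splitting}: We use the linear tests of Fisher,
Baruah, and Baker~\cite{fbb} and of Baruah and Fisher~\cite{bf}. Chen and
Chakraborty~\cite{cc} bounded the loss of the latter test by $2-1/e$, which
was later reduced for constrained deadlines~\cite{han}. Our
Lemma~\ref{lem:demand} is a utilization-dependent form of their bound.
Filling a processor and carrying the remainder to another goes back to
McNaughton~\cite{mcnaughton} and is common in semi-partitioned
scheduling~\cite{burns,lendve}. Here every split costs $L_i$, as in
scheduling splittable jobs with setup times~\cite{split}.
\end{itemize}

\subsection*{Contributions}
Let $s^*\approx3.146$ be the root of $s-\ln s=2$ with $s>1$. For task sets
with $L_i\le T_i$, we obtain the following results.
\begin{itemize}
\item We present the algorithm R-FILL, which uses only $(C_i,L_i,D_i,T_i)$
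and leaves the runtime mechanism of~\cite{ueter} unchanged. For arbitrary
deadlines and every $M$, its speedup factor is at most $4.79$ under
partitioned DM (Theorem~\ref{thm:dm}) and at most $4.5$ under partitioned
EDF (Theorem~\ref{thm:edf}).

\item We show that speed $s^*(1+\bar u)$ also suffices
(Theorem~\ref{thm:dm}), and that speed $s^*$ suffices if $T_i\ge D_N$ for
all $i$ (Theorem~\ref{thm:long}). The latter class contains Chen's
counterexample and all constrained-deadline task sets with a common period.

\item We prove that no scheme whose servers satisfy Eq.~\eqref{eq:res} has a
speedup factor below $s^*$ for all $M$, however the servers are scheduled
(Theorem~\ref{thm:lower}). Among such schemes, $s^*$ is exactly the optimal
factor when all $T_i\ge D_N$, and also in the limit $\bar u\to0$.
\end{itemize}

\section{Issues of Equal Reservations for Partitioned Scheduling}
\label{sec:issues}
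The algorithm R-EQUAL of~\cite{ueter} fixes $\gamma>1$ and splits each task
into equal servers with budgets of at most $\gamma L_i$. It then partitions
the servers with the test of~\cite{fbb} and an arbitrary fitting rule. The
following example shows that the factor $3+2\sqrt2$ is tight for this
procedure.

Let $M_0=M-\lceil\gamma\rceil$, and consider three tasks with relative
deadline $1$ and no precedence constraints:
\begin{itemize}
\item $C_1=(1-\varepsilon)M_0$ and $T_1=1/\varepsilon$;
\item $C_2=\varepsilon(1-\varepsilon)M_0$ and $T_2=\varepsilon$;
\item $C_3=\gamma$ and $L_3=T_3=1$, with $\lceil\gamma\rceil$ subtasks.
\end{itemize}
Each of $\tau_1$ and $\tau_2$ consists of equal subtasks whose number is a
large multiple of $M_0$. The task set is feasible: spread $\tau_1$ and
$\tau_2$ evenly over $M_0$ processors under EDF, and give the other
processors to $\tau_3$.

As $L_1,L_2\to0$, R-EQUAL creates tiny servers for $\tau_1$ and $\tau_2$ and
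inflates their work by $\gamma/(\gamma-1)$. Worst-fit spreads these servers
evenly over all processors. As $M\to\infty$ and $\varepsilon\to0$, the speed
at which the test accepts $\tau_3$ tends to
\[
\gamma+\frac{2\gamma}{\gamma-1}\ge3+2\sqrt2.
\]

The inflation arises because budgets are fixed without regard to the room on
the processors. We will instead make each server as large as its processor
allows. The parameter $\gamma$ then becomes a lower threshold on the room
worth using, and we decrease it as utilization accumulates.

\section{Reservation-Based Federated Scheduling with Unequal Budgets}

\subsection{Basic Concepts}
Let $x_i=0$ under DM and $x_i=\min\{1,D_i/T_i\}$ under EDF. In a sum over
servers, $E$ denotes the budget, and $L,D,T,x$ refer to the task served. We
describe processor $p$ by its \emph{residual speed} and its \emph{load},
\[
\sigma_p=s-\sum_{\text{servers on }p}\frac ET,\qquad
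a_p=\sum_{\text{servers on }p}(1-x)E .
\]
Servers are placed in order of relative deadline, and DM breaks ties in
order of placement. The next lemma is a form of the tests in~\cite{fbb,bf}.

\begin{lemma}\label{lem:test}
All servers meet their deadlines if each server $(E,D,T)$ satisfies
$E\le\min\{\sigma_pD-a_p,\ \sigma_pT\}$ just before it is placed on its
processor $p$.
\end{lemma}
\begin{proof}
For every $t\ge D$, the condition gives
\begin{equation}\label{eq:test}
a_p+(s-\sigma_p)t+\Big(1+\frac{t-D}{T}\Big)E\le st .
\end{equation}
Under DM, $a_p+(s-\sigma_p)t$ bounds the higher-priority work released in an
interval of length $t$. Hence the $j$-th job of the server in a busy
window~\cite{lehoczky} finishes within $D+(j-1)T$ of the start of the
window, and so meets its deadline. Under EDF, apply Eq.~\eqref{eq:test} to
the last server on $p$ with $D\le t$. Its left-hand side is at least the
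demand bound function of $p$ at $t$, so the demand criterion of~\cite{bmr}
holds.
\end{proof}

Algorithm~\ref{alg:fill} takes a \emph{threshold function} $\gamma(u)>1$,
which we specify in Section~\ref{sec:speedup}. It selects the processor with
the smallest \emph{index} $z_p=a_p/(\sigma_p-\gamma)$. The index is the
smallest $t$ with $\sigma_pt-a_p\ge\gamma t$.

\begin{algorithm}[ht]
\caption{R-FILL Algorithm}\label{alg:fill}
\begin{algorithmic}[1]
\STATE $u\leftarrow0$; \ $\sigma_p\leftarrow s$ and $a_p\leftarrow0$ for all $p$
\FOR{$i=1,\dots,N$}
\STATE $R\leftarrow C_i$
\WHILE{$R>0$}
\STATE $\gamma\leftarrow\gamma(u)$
\STATE among the processors with $\sigma_p>\gamma$, select one minimizing
       $z_p=a_p/(\sigma_p-\gamma)$
\STATE \textbf{if} there is none, or $z_p>D_i$, \textbf{then return} failure
\STATE $X\leftarrow\min\{\sigma_pD_i-a_p,\ \sigma_pT_i\}$
\STATE \textbf{if} $R\le X$ \textbf{then} $(E,F)\leftarrow(R,R)$
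       \textbf{else} $(E,F)\leftarrow(X,X-L_i)$
\STATE place the server $(E,D_i,T_i)$ on $p$, and update $\sigma_p$ and $a_p$
\STATE $R\leftarrow R-F$; \ $u\leftarrow u+F/(MT_i)$
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{definition}
The number $F$ is the \emph{net work} of the server. A server is
\emph{final} if $R\le X$. It is \emph{full} if $R>X=\sigma_pD_i-a_p$.
Otherwise it is \emph{saturating}.
\end{definition}

Write $\lambda=1-1/\gamma$. Since $z_p\le D_i$ and $\sigma_p>\gamma$,
Eq.~\eqref{eq:path} gives $X\ge\gamma\min\{D_i,T_i\}\ge\gamma L_i$. Thus
every server satisfies
\begin{equation}\label{eq:eff}
F\ge\lambda E .
\end{equation}
The net work placed for $\tau_i$ never exceeds $C_i$, so $u\le\bar u$ at all
times.

\begin{lemma}\label{lem:correct}
R-FILL places at most $NM$ servers. If it does not fail, all DAG jobs meet
their deadlines.
\end{lemma}
\begin{proof}
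A full server leaves $\sigma_pD_i-a_p=(x_i-D_i/T_i)E\le0$, and a saturating
server leaves $\sigma_p=0$. Hence a processor receives at most one server of
each task. Exactly one server of $\tau_i$ is final, and the net work of the
servers of $\tau_i$ adds up to $C_i$. So Eq.~\eqref{eq:res} holds with
equality, and Lemma~\ref{lem:test} applies.
\end{proof}

\subsection{Threshold Constraints}
A \emph{state} is the initial situation or the situation just after a server
has been placed. In a state, let $\gamma=\gamma(u)$, and let $t$ be the
largest relative deadline of a placed server (initially $0$). Summing over
the placed servers, put
\[
u=\frac1M\sum\frac FT,\qquad
v=u+\frac1M\sum_{\text{full}}\frac LT,\qquad
A=\frac1M\sum(1-x)F .
\]
Primes denote values in the next state. We write $\Delta u=u'-u$,
$\Delta v=v'-v$, and $\Delta\gamma=\gamma-\gamma'$. Finally, let
\[
c(\gamma)=\gamma\ln\frac{\gamma}{\gamma-1}.
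\]

\begin{theorem}\label{thm:general}
Assume Eq.~\eqref{eq:path}. Suppose that each state reached by R-FILL is
assigned a number $\rho>0$, nonincreasing along the run, such that the
following conditions hold.
\begin{itemize}
\item \textbf{[Threshold Condition]}: $\Delta u\le\lambda\,\Delta\gamma$ in
every step.
\item \textbf{[Demand Condition]}: $A\le\rho t$ in every state.
\item \textbf{[Speed Condition]}: $s\ge\gamma+v+\rho\,c(\gamma)$ in every
state.
\end{itemize}
Then R-FILL does not fail.
\end{theorem}

\begin{proof}
We construct a weighted sum $\Psi$ of the loads and show that $\Psi\le A$ in
every state. The loads include the overheads $L_i$, whereas $A$ does not.
The weights make up for this by discounting processors with a large index.

\medskip\noindent\emph{Step 1: the potential.}
Give processor $p$ the \emph{mass} $k_p=\max\{\sigma_p-\gamma,0\}/M$. Let
\[
\bar k=\sum_pk_p,\qquad \bar a=\frac1M\sum_pa_p,\qquad K=s-v-\gamma .
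\]
A processor without a saturating server contributes $s-\sigma_p$ to $Mv$.
A processor with such a server has exactly one, and contributes
$s-L/T>s-\gamma$. In both cases, $Mk_p$ is at least $s-\gamma$ minus the
contribution. With the speed condition, this gives
\[
\bar k\ge K\ge\rho\,c(\gamma)>0 .
\]
Define the weight function
\[
w(\xi)=\max\{\lambda,\ \kappa e^{-\xi/(\gamma\rho)}\}\qquad(\xi\ge0),
\]
where $\kappa$ is the least number in $[\lambda,1]$ with
$\int_0^Kw\ge\rho$. Such a number exists, because $\kappa=1$ gives
$\int_0^{\rho c(\gamma)}w=\gamma\rho(1-\lambda)=\rho$. The function
$b=w-\lambda$ is nonincreasing, takes values in $[0,1/\gamma]$, and vanishes
on $[K,\infty)$. Put $B(m)=\int_m^\infty b$.

Let $n(\zeta)$ be the total mass of the processors with $k_p>0$ and
$z_p\le\zeta$, and define
\[
\Psi=\lambda\bar a+\int_0^\infty B(n(\zeta))\,d\zeta .
\]
To interpret $\Psi$, arrange the processors by increasing index on
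consecutive intervals of lengths $k_p$. Then $\Psi$ weights $a_p/M$ by the
mean of $w$ on the interval of $p$, or by $\lambda$ if $k_p=0$.

We have
\begin{equation}\label{eq:layer}
\int_0^\infty(\bar k-n(\zeta))\,d\zeta=\sum_{p:\,k_p>0}k_pz_p\le\bar a ,
\end{equation}
and therefore
\[
\Psi\ge\int_0^\infty\!\!\int_{n(\zeta)}^{\bar k}w(\xi)\,d\xi\,d\zeta
\ge\rho\min_{p:\,k_p>0}z_p .
\]
If $\Psi\le A$, the demand condition yields a processor with $z_p\le t$, so
the next iteration does not fail. Initially $\Psi=A=0$. It remains to show
that $\Psi\le A$ implies $\Psi'\le A'$.

\medskip\noindent\emph{Step 2: shifting the weights.}
Suppose that a server $(E,D,T)$ with net work $F$ and coefficient $x$ is
placed on $p$. Write $k=k_p$ and $z=z_p\le D$. If the server is full, then
$E=Mk(D-z)+\gamma D$, so
\begin{equation}\label{eq:full}
\frac{\lambda E}{M}+\frac{k(D-z)}{\gamma}=\frac{E-D}{M}\le\frac FM .
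\end{equation}
Define the shift
\[
y=\begin{cases}
xk(D-z)/D&\text{if the server is full,}\\
\Delta u&\text{otherwise.}
\end{cases}
\]
We claim that $\lambda\Delta v+y/\gamma\le\Delta u$. If the server is not
full, then $\Delta v=y=\Delta u$ and equality holds. If it is full, then
$\Delta v=E/(MT)$ and $y\le k(D-z)/T$, and the claim follows from
Eq.~\eqref{eq:full} divided by $T$.

Since $K'=K+\Delta\gamma-\Delta v$, the claim and the threshold condition
give
\[
\lambda(K'+y-K)\ge y\ge0 .
\]
Let $\tilde w(\xi)=w(\xi+y)$ and $\tilde b=\tilde w-\lambda$. Then
$\tilde b$ vanishes on $[K',\infty)$, and because $w\le1$,
\begin{equation}\label{eq:area}
\int_0^{K'}\tilde w\ \ge\ \rho+\lambda(K'+y-K)-y\ \ge\ \rho .
\end{equation}
We evaluate the new state with these shifted weights:
\[
\tilde\Psi=\lambda\bar a'+\int_0^\infty B(n'(\zeta)+y)\,d\zeta .
\]
We show $\tilde\Psi\le A'$ in Step 3 and $\Psi'\le\tilde\Psi$ in Step 4.

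\medskip\noindent\emph{Step 3: paying for the server.}
By definition, $A'=A+(1-x)F/M$ and
\begin{equation}\label{eq:change}
\tilde\Psi=\Psi+\frac{\lambda(1-x)E}{M}+I,\qquad
I=\int_0^\infty\big[B(n'(\zeta)+y)-B(n(\zeta))\big]\,d\zeta .
\end{equation}
The threshold condition implies $\gamma'\le\gamma$. So the other processors
lose no mass, and their indices do not increase. As $p$ had the smallest
index,
\begin{equation}\label{eq:order}
n(\zeta)=0\ \text{ for }\zeta<z,\qquad
n'(\zeta)\ge n(\zeta)-k\ge0\ \text{ for }\zeta\ge z .
\end{equation}

\emph{Case 1: the server is not full, and $y\ge k$.}
This includes every saturating server, since then
$y=(\sigma_p-L/T)/M\ge k$. By Eq.~\eqref{eq:order}, $n'+y\ge n$, so $I\le0$.
Eqs.~\eqref{eq:eff} and~\eqref{eq:change} give $\tilde\Psi\le A'$.

\emph{Case 2: the server is final, and $y<k$.}
The new mass of $p$ is at least $k-y$. Its new index is at most
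$\hat z=a'_p/(M(k-y))$, and $\hat z\ge z$. The integrand of $I$ is at most
\[
\begin{cases}
B(y)-B(0)\le-y\,b(y)&\text{for }\zeta<z,\\
B(n(\zeta)-k+y)-B(n(\zeta))\le(k-y)\,b(y)&\text{for }z\le\zeta<\hat z,\\
0&\text{for }\zeta\ge\hat z .
\end{cases}
\]
Hence
\[
I\le b(y)\big[(k-y)\hat z-kz\big]=b(y)\frac{(1-x)E}{M}
\le\frac{(1-x)E}{\gamma M}.
\]
Since $E=F$, Eq.~\eqref{eq:change} gives $\tilde\Psi\le A'$.

\emph{Case 3: the server is full.}
Here $0\le y\le k$. For $0\le m\le\bar k'$, put
\[
H(m)=B(m+y)-B(m+k)=\int_0^{k-y}\tilde b(m+\xi)\,d\xi,\qquad
W(m)=\int_m^{\bar k'}\tilde w .
\]
Let $h=B(0)-B(k)\le k/\gamma$ and $\eta=H(0)/W(0)$. We have $\eta<1$, since
$H(0)\le\int_0^{\bar k'}\tilde b<W(0)$.

We first show that
\begin{equation}\label{eq:HW}
H(m)\le\eta\,W(m).
\end{equation}
This is clear if $\tilde b(m)=0$, so assume $\tilde b(m)>0$. For all
$\xi\ge0$,
\[
\tilde b(m+\xi)\,\tilde b(0)\le\tilde b(m)\,\tilde b(\xi).
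\]
Indeed, either the left-hand side is zero, or expanding both sides reduces
the inequality to $(1-e^{-m/(\gamma\rho)})(1-e^{-\xi/(\gamma\rho)})\ge0$.
Integrating over $\xi$ gives $H(m)\le H(0)\tilde b(m)/\tilde b(0)$. Let
$Y\le K'$ be the first zero of $\tilde b$. On $[0,Y]$ we have
$W-W(Y)=\gamma\rho\,\tilde b$, so
\[
\frac{\tilde b(m)}{\tilde b(0)}=\frac{W(m)-W(Y)}{W(0)-W(Y)}
\le\frac{W(m)}{W(0)} .
\]
This proves Eq.~\eqref{eq:HW}.

By Eq.~\eqref{eq:order}, the integrand of $I$ is at most $H(n'(\zeta))$ for
$\zeta\ge z$, and at most $H(n'(\zeta))-h$ for $\zeta<z$.
Eq.~\eqref{eq:layer} for the new state gives
$\int_0^\infty W(n'(\zeta))\,d\zeta\le\tilde\Psi$. The demand condition and
Eq.~\eqref{eq:area} give $A'\le\rho'D\le W(0)D$. Therefore
\[
I\le\eta\tilde\Psi-zh\le\eta(\tilde\Psi-A')+H(0)D-zh .
\]
Since $b$ is nonincreasing, $H(0)=\int_y^kb\le h(k-y)/k$. By the choice
of $y$,
\[
H(0)D-zh\le h(1-x)(D-z)\le(1-x)\frac{k(D-z)}{\gamma}.
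\]
Substituting into Eq.~\eqref{eq:change}, and using $\Psi\le A$ and
Eq.~\eqref{eq:full}, we obtain $\tilde\Psi\le A'+\eta(\tilde\Psi-A')$. As
$\eta<1$, it follows that $\tilde\Psi\le A'$.

\medskip\noindent\emph{Step 4: passing to the new weights.}
Both $b'$ and $\tilde b$ vanish on $[K',\infty)$, and $\lambda'\le\lambda$.
Eq.~\eqref{eq:layer} for the new state therefore gives
\begin{align*}
\Psi'-\tilde\Psi
&=-(\lambda-\lambda')\bar a'
+\int_0^\infty\!\!\int_{n'(\zeta)}^{\bar k'}(b'-\tilde b)\,d\xi\,d\zeta\\
&\le\int_0^\infty\!\!\int_{n'(\zeta)}^{\bar k'}(w'-\tilde w)\,d\xi\,d\zeta .
\end{align*}
It suffices to show $\int_m^{\bar k'}(w'-\tilde w)\le0$ for all
$m\in[0,\bar k']$. If $\kappa'=\lambda'$, then $w'\le\tilde w$ everywhere.

Otherwise, the minimality of $\kappa'$ gives $\int_0^{K'}w'=\rho'\le\rho$.
Together with Eq.~\eqref{eq:area}, and with $w'=\lambda'\le\tilde w$ beyond
$K'$, this proves the inequality for $m=0$. Moreover,
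$w'(\xi)>\tilde w(\xi)$ holds exactly when
$\kappa'e^{-\xi/(\gamma'\rho')}$ exceeds both $\lambda$ and
$\kappa e^{-(\xi+y)/(\gamma\rho)}$. Since $\gamma'\rho'\le\gamma\rho$, these
$\xi$ form an initial segment of $[0,\infty)$. If $m$ lies in this segment,
the integral from $m$ is at most the integral from $0$. If it does not, the
integrand is nonpositive. Thus $\Psi'\le\tilde\Psi\le A'$.
\end{proof}

\section{Speedup Factors for Reservation Servers}\label{sec:speedup}
We now choose threshold functions that satisfy the conditions of
Theorem~\ref{thm:general}. Write $r=1/\lambda=\gamma/(\gamma-1)$ and
$S(\gamma)=\gamma+c(\gamma)$. Then
\begin{equation}\label{eq:deriv}
\frac{dc}{d\gamma}=1-r+\ln r<0,\qquad \frac{dS}{d\gamma}=2-r+\ln r .
\end{equation}
At $\gamma^*=s^*/(s^*-1)\approx1.466$, we have $r=s^*$ and
$S(\gamma^*)=s^*$. On $(\gamma^*,\infty)$, we have $0<dS/d\gamma<1$.

\subsection{Partitioned DM Scheduling}
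Under DM, Eq.~\eqref{eq:dbf} gives $A\le\frac1M\sum_{D_i\le t}C_i\le t$. So
the demand condition holds with $\rho=1$.

\begin{theorem}\label{thm:long}
For task sets with $T_i\ge D_N$ for all $i$, R-FILL, run with all periods
treated as infinite, has a speedup factor of at most $s^*$ under partitioned
DM and under partitioned EDF.
\end{theorem}
\begin{proof}
Use the constant threshold $\gamma^*$. The proof of
Theorem~\ref{thm:general} is unchanged when all $1/T_i$ are zero: there are
no saturating servers, and $u=v=x=y=0$. The threshold condition is trivial,
and the speed condition is $s\ge S(\gamma^*)=s^*$. Hence R-FILL does not
fail, and Eq.~\eqref{eq:res} holds.

Each server satisfies $E+a_p\le sD$ when it is placed. With the true
periods, every server releases at most one job in a half-open interval of
length $D$. So all deadlines are met under DM, and hence also under EDF,
which is optimal on each processor.
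\end{proof}

\begin{theorem}\label{thm:dm}
For arbitrary-deadline DAG task sets with $L_i\le T_i$ for all $i$, R-FILL
under partitioned DM, with the threshold function given below, has a speedup
factor of at most $\min\{4.79,\ s^*(1+\bar u)\}$.
\end{theorem}
\begin{proof}
Let
\[
J(\gamma)=\gamma-\ln\gamma+\sum_{j\ge1}\frac{\gamma^{-j}}{j^2(j+1)} .
\]
Expanding $\lambda\ln\lambda$ in powers of $1/\gamma$ shows that
\[
\frac{dJ}{d\gamma}=2\lambda-1-\lambda\ln\lambda=\lambda\,\frac{dS}{d\gamma}.
\]
Suppose that $\gamma_0\ge\gamma^*$ satisfies
\begin{equation}\label{eq:gamma0}
S(\gamma_0)\le s\qquad\text{and}\qquad J(\gamma_0)-J(\gamma^*)\ge\bar u .
\end{equation}
For $0\le u\le\bar u$, define $\gamma(u)\in[\gamma^*,\gamma_0]$ by
$J(\gamma(u))=J(\gamma_0)-u$. Since $\lambda$ increases with $\gamma$, every
step satisfies
\[
\Delta u=J(\gamma)-J(\gamma')\le\lambda\big(S(\gamma)-S(\gamma')\big)
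\le\lambda\,\Delta\gamma .
\]
This is the threshold condition. By Eq.~\eqref{eq:eff}, we also have
$\Delta v\le\Delta u/\lambda\le S(\gamma)-S(\gamma')$. Thus $v+S(\gamma)$
never exceeds its initial value $S(\gamma_0)\le s$, which is the speed
condition. Theorem~\ref{thm:general} and Lemma~\ref{lem:correct} apply.

It remains to satisfy Eq.~\eqref{eq:gamma0}. For $s=4.79$, take
$\gamma_0=3.619$. Then $S(\gamma_0)<4.7895$, $J(\gamma_0)>2.4779$, and
$J(\gamma^*)<J(3/2)<1.4772$. For $s=s^*(1+\bar u)$, take the
$\gamma_0\ge\gamma^*$ with $S(\gamma_0)=s$. Since $\lambda\ge1/s^*$ on
$[\gamma^*,\gamma_0]$, we get
$J(\gamma_0)-J(\gamma^*)\ge(s-s^*)/s^*=\bar u$.
\end{proof}

\subsection{Partitioned EDF Scheduling}
Under EDF, a large overhead $v-u$ forces $A$ to be small. Both are
controlled by the quantity
\[
q=\frac1M\sum\frac{F}{\hat T},\qquad\text{where }\hat T=\max\{D,T\}.
\]
Note that $x=D/\hat T$ and $0\le q\le u\le1$. Both $q$ and $u-q$ are
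nondecreasing along the run.

\begin{lemma}\label{lem:demand}
Assume Eq.~\eqref{eq:dbf}. Under EDF, every state satisfies $A\le f(q)\,t$,
where $f(q)=2-q-e^{-q}$.
\end{lemma}
\begin{proof}
We may assume $t>0$. For each placed server, let
$\phi=(t-D)\bmod\hat T$. Then
\[
A+qt=\frac1M\sum F\Big(1+\Big\lfloor\frac{t-D}{\hat T}\Big\rfloor\Big)
+\frac1M\sum\frac{F\phi}{\hat T}.
\]
The first term is at most $t$ by Eq.~\eqref{eq:dbf}. For the second term,
put $\beta=te^{-q}$. Since $\phi<\hat T$ and $\phi\le t$,
\[
\frac{\phi}{\hat T}\le\frac{\beta}{\hat T}
+\int_\beta^t\mathbf 1[\phi\ge\xi]\,\frac{\beta}{\xi^2}\,d\xi ,
\]
because the integral equals $(\phi-\beta)/\phi$ when $\phi>\beta$. Servers
with $\phi\ge\xi$ have $D\le t-\xi$, so their total net work is at most
$M(t-\xi)$. The second term is therefore at most
\[
\beta q+\int_\beta^t\frac{\beta(t-\xi)}{\xi^2}\,d\xi=t-\beta .
\]
Adding the two bounds proves the lemma.
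\end{proof}

For $0\le u\le1$, define the threshold $\gamma(u)>1$ by
\begin{equation}\label{eq:edfgamma}
\gamma(u)-\ln\gamma(u)=2.1-u .
\end{equation}
Then $d\gamma/du=-r$ and $d(\ln\gamma)/du=-1/(\gamma-1)$.

\begin{lemma}\label{lem:numeric}
For the function in Eq.~\eqref{eq:edfgamma} and all $0\le q\le u\le1$,
\[
\Phi(u,q):=\ln\gamma(u-q)+f(q)\,c(\gamma(u))<2.4 .
\]
\end{lemma}
\begin{proof}
Put $g(u)=c(\gamma(u))$. By Eq.~\eqref{eq:deriv},
$dg/du=r(r-1-\ln r)$, where $r$ is evaluated at $\gamma(u)$ and increases
with $u$. So $g$ is convex. Furthermore,
\[
\big(\gamma(u-q)-1\big)\frac{\partial\Phi}{\partial u}
=-1+f(q)\cdot\frac{\gamma(u-q)-1}{\gamma(u)-1}
\cdot r\Big(1-\frac{\ln r}{r-1}\Big).
\]
The expression $r(1-\frac{\ln r}{r-1})$ is positive and increases with $r$.
The preceding fraction is nondecreasing in $u$, because $\ln(\gamma(u)-1)$
has the decreasing derivative $-\gamma/(\gamma-1)^2$. For fixed $q$, the
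sign of $\partial\Phi/\partial u$ can therefore change only from negative to
positive. It suffices to consider $u=1$ and $u=q$. Substitution into
Eq.~\eqref{eq:edfgamma} gives the following bounds.
\[
\begin{array}{c|c|c|c}
u&\gamma(u)\text{ lies in}&\ln\gamma(u)&g(u)\\\hline
0&(3.291,\,3.292)&<1.192&<1.193\\
1/2&(2.527,\,2.528)&<0.928&<1.273\\
1&(1.516,\,1.517)&<0.417&<1.634
\end{array}
\]

\emph{Case $u=1$.} We have $\Phi\le\ln\gamma(1-q)+1.634f(q)$, and the
right-hand side is concave in $q$. At $q=1/2$, its value is below $2.388$,
and its slope is
\[
\frac1{\gamma(1/2)-1}-1.634\,(1-e^{-1/2})\in(0,\,0.013).
\]
The tangent at $1/2$ gives $\Phi<2.395$.

\emph{Case $u=q$.} Here $\Phi<1.192+f(q)g(q)$. If $q\le1/2$, we bound $g$ by
its chord and use $f(q)\le1-q^2/2+q^3/6\le1-5q^2/12$. This gives
\[
f(q)g(q)\le\Big(1-\frac{5q^2}{12}\Big)(1.193+0.16q)
\le1.193+0.16q-0.49q^2<1.207 .
\]
If $q=1/2+\xi$ with $0\le\xi\le1/2$, we use the chord of $g$ and the tangent
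of the concave function $f$ at $1/2$. This gives
\[
f(q)g(q)\le(0.894-0.393\xi)(1.273+0.722\xi)
\le1.139+0.146\xi-0.28\xi^2<1.16 .
\]
In both ranges, $\Phi<2.4$.
\end{proof}

\begin{theorem}\label{thm:edf}
For arbitrary-deadline DAG task sets with $L_i\le T_i$ for all $i$, R-FILL
under partitioned EDF, with the threshold function in
Eq.~\eqref{eq:edfgamma}, has a speedup factor of at most $4.5$.
\end{theorem}
\begin{proof}
We apply Theorem~\ref{thm:general} with $\rho=f(q)$, which is positive and
nonincreasing along the run. The demand condition is
Lemma~\ref{lem:demand}. The threshold condition holds because
$\Delta u=\int_{\gamma'}^{\gamma}(1-1/\xi)\,d\xi\le\lambda\,\Delta\gamma$.

For the speed condition, fix a state with values $u,q,v$. Let $u_j,q_j$ be
the values just before the $j$-th of its servers was placed. If that server
is full, then $F\ge(\gamma(u_j)-1)D$, and Eq.~\eqref{eq:path} gives
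\[
\frac{L}{MT}\le\frac{D}{M\hat T}\le\frac{q_{j+1}-q_j}{\gamma(u_j)-1}.
\]
Since $u-q$ never decreases, $u_j\le u-q+q_j$. The function
$1/(\gamma(\cdot)-1)$ is increasing, so
\[
v-u\le\sum_j\frac{q_{j+1}-q_j}{\gamma(u-q+q_j)-1}
\le\int_{u-q}^{u}\frac{d\xi}{\gamma(\xi)-1}
=\ln\gamma(u-q)-\ln\gamma(u).
\]
By Eq.~\eqref{eq:edfgamma} and Lemma~\ref{lem:numeric},
\[
\gamma+v+\rho\,c(\gamma)\le2.1+\Phi(u,q)<4.5 .
\]
Hence R-FILL does not fail at speed $4.5$, and Lemma~\ref{lem:correct}
completes the proof.
\end{proof}

\subsection{Lower Bound}
The last theorem shows that Theorem~\ref{thm:long} is optimal. It concerns
servers that satisfy Eq.~\eqref{eq:res} and consume their budgets. It does
not cover self-suspending servers, or weaker reservation conditions that use
the structure of the DAG.

\begin{theorem}\label{thm:lower}
For every $s<s^*$, there are a number $M$ and a feasible task set with the
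following property. If servers $(E_{i,j},D_i,T_i)$ satisfy
Eq.~\eqref{eq:res}, then they cannot all meet their deadlines on $M$
processors of speed $s$, even with migration. The tasks have a common
period, which may be any number $T\ge D_N$.
\end{theorem}
\begin{proof}
Choose $\varepsilon>0$ with $1+\varepsilon<s^*/s$. Let $N$ be large,
$M=N^2$, and $D_i=(1+\varepsilon)^i$ for $0\le i\le N$. For $i\ge1$, task
$\tau_i$ has one subtask of length $D_i$ and $M-N$ subtasks of length
$D_i-D_{i-1}$, with no precedence constraints. Thus
\[
L_i=D_i,\qquad C_i-L_i=(M-N)\frac{\varepsilon}{1+\varepsilon}D_i .
\]
To see that the task set is feasible, dedicate a processor to each long
subtask. Each of the other $M-N$ processors runs one short subtask of every
task under DM. There, the response time of $\tau_i$ is at most
$\sum_{j=1}^i(D_j-D_{j-1})<D_i$.

Now release all tasks at time $0$, and suppose that the servers meet their
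deadlines at speed $s$. Charge each busy processor at the rate
$\omega(t)=\min\{s^*,1/t\}$ at time $t$. The total charge over $[0,D_N]$ is
at most
\[
M(1+\ln s^*+\ln D_N)\le M(1+\ln s^*+N\varepsilon).
\]

A server of $\tau_i$ with budget $E$ is sequential, so it runs during a
subset of $[0,D_i]$ of measure $E/s$. We have $\omega(t)\ge s^*/D_i$ for
$t\le D_i/s^*$, and $\omega(t)=1/t$ afterwards. The charge of the server is
therefore at least
\[
\frac{s^*}{D_i}\cdot\frac Es
-\int_{D_i/s^*}^{D_i}\Big(\frac{s^*}{D_i}-\frac1t\Big)dt
=\frac{s^*E}{sD_i}-1
\ge\frac{s^*}{s}\cdot\frac{E-L_i}{D_i},
\]
where we used $s^*-1-\ln s^*=1$.

By Eq.~\eqref{eq:res}, $\sum_j(E_{i,j}-L_i)\ge C_i-L_i$. Summing over all
servers and dividing by $MN\varepsilon$ gives
\[
\frac{s^*}{s(1+\varepsilon)}\Big(1-\frac1N\Big)
\le1+\frac{1+\ln s^*}{N\varepsilon}.
\]
This is false for sufficiently large $N$.
\end{proof}

\subsection*{Future research}
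For general periods, we have shown that the optimal speedup factor of
partitioned servers satisfying Eq.~\eqref{eq:res} lies between $s^*$ and
$4.5$ under EDF, and between $s^*$ and $4.79$ under DM. We have not
determined it. Both upper bounds use linear schedulability tests, and exact
tests may reduce them. Another question is whether reservation conditions
that use several paths~\cite{paths} can achieve a factor below $s^*$.

\begin{thebibliography}{99}
\bibitem{ueter} N.~Ueter, G.~von der Br\"uggen, J.-J.~Chen, J.~Li, and
K.~Agrawal. Reservation-based federated scheduling for parallel real-time
tasks. arXiv:1712.05040, 2017. Conference version in \emph{RTSS}, 2018.

\bibitem{bmr} S.~Baruah, A.~Mok, and L.~Rosier. Preemptively scheduling
hard-real-time sporadic tasks on one processor. In \emph{RTSS}, 1990.

\bibitem{bonifaci} V.~Bonifaci, A.~Marchetti-Spaccamela, S.~Stiller, and
A.~Wiese. Feasibility analysis in the sporadic DAG task model. In
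\emph{ECRTS}, 2013.

\bibitem{li} J.~Li, J.-J.~Chen, K.~Agrawal, C.~Lu, C.~Gill, and
A.~Saifullah. Analysis of federated and global scheduling for parallel
real-time tasks. In \emph{ECRTS}, 2014.

\bibitem{baruah} S.~Baruah. Federated scheduling of sporadic DAG task
systems. In \emph{IPDPS}, 2015.

\bibitem{chen} J.-J.~Chen. Federated scheduling admits no constant speedup
factors for constrained-deadline DAG task systems. \emph{Real-Time Systems},
2016. arXiv:1510.07254.

\bibitem{semi} X.~Jiang, N.~Guan, X.~Long, and W.~Yi. Semi-federated
scheduling of parallel real-time tasks on multiprocessors. In \emph{RTSS},
2017.

\bibitem{virtual} X.~Jiang, N.~Guan, et al. Virtually-federated scheduling
of parallel real-time tasks. In \emph{RTSS}, 2021.

\bibitem{paths} N.~Ueter, M.~G\"unzel, G.~von der Br\"uggen, and J.-J.~Chen.
Parallel path progression DAG scheduling. arXiv:2208.11830, 2022.

\bibitem{fbb} N.~Fisher, S.~Baruah, and T.~Baker. The partitioned scheduling
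of sporadic tasks according to static-priorities. In \emph{ECRTS}, 2006.

\bibitem{bf} S.~Baruah and N.~Fisher. The partitioned multiprocessor
scheduling of sporadic task systems. In \emph{RTSS}, 2005.

\bibitem{cc} J.-J.~Chen and S.~Chakraborty. Resource augmentation bounds for
approximate demand bound functions. In \emph{RTSS}, 2011.

\bibitem{han} X.~Han, L.~Zhao, Z.~Guo, and X.~Liu. An improved speedup
factor for sporadic tasks with constrained deadlines under dynamic priority
scheduling. arXiv:1807.08579, 2018.

\bibitem{mcnaughton} R.~McNaughton. Scheduling with deadlines and loss
functions. \emph{Management Science}, 6(1), 1959.

\bibitem{burns} A.~Burns, R.~Davis, P.~Wang, and F.~Zhang. Partitioned EDF
scheduling for multiprocessors using a C=D task splitting scheme.
\emph{Real-Time Systems}, 48(1), 2012.

\bibitem{lendve} S.~Lendve, K.~Bletsas, and P.~Souto. Efficiently scheduling
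parallel DAG tasks on identical multiprocessors. arXiv:2410.17563, 2024.

\bibitem{split} F.~Schalekamp, R.~Sitters, S.~van der Ster, L.~Stougie,
V.~Verdugo, and A.~van Zuylen. Split scheduling with uniform setup times.
arXiv:1212.1754, 2012.

\bibitem{lehoczky} J.~Lehoczky. Fixed priority scheduling of periodic task
sets with arbitrary deadlines. In \emph{RTSS}, 1990.
\end{thebibliography}
\end{document}
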